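# On the Exact Threshold for Global Convergence in an Adoption-Opinion Model of Two Competing Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-layer adoption-opinion model of Alutto, Dabbene, Fontan, Johansson and Ravazzi for two competing technologies, with positive dissatisfaction rates, positive baseline opinions and a strongly connected physical layer. Its adoption-diffused equilibrium is known to be unique, and to attract all trajectories that are not adoption-free when opinion feedback is weak. We determine exactly which switching and dissatisfaction rates make this equilibrium globally stable on every network and for every feedback strength. The answer is given by an explicit number $R$. If $R\le1$, the equilibrium is globally exponentially stable outside the adoption-free states. If $R>1$, there is a network on which it is unstable and almost every trajectory has no limit. When all communities share the same rates, $R\le 1$ means that the rate of switching to each technology is at most its dissatisfaction rate. We also give a sufficient condition for a given network, which contains the two-technology case of the known weak-feedback condition.

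## 1. Introduction

Compartmental descriptions of innovation diffusion go back to Bass (1969), and the model of Friedkin and Johnsen (1990) is a standard description of opinions anchored to a predisposition. Coupling the two creates a feedback loop: favorable opinions produce adopters, and adopters improve opinions. An equilibrium of such a loop predicts the state of the market only if trajectories approach it.

Alutto et al. (2026a) introduced a model of this kind in which dissatisfied users of one technology switch to its competitor. Their main theorem states that there is exactly one adoption-diffused equilibrium, and that its ratio of adopters is fixed by the dissatisfaction rates. They left convergence open. The strongest convergence result we know of is Theorem 3 of Alutto et al. (2026b), which allows any number of technologies. It requires the feedback gain to be below a bound proportional to the predispositions and of degree five in the rates. The authors report simulations suggesting convergence beyond that regime.

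For two technologies, we replace uniqueness by global exponential stability under a condition that cannot be relaxed. Let $\gamma_i^{[k]}$ be the rate of switching to technology $k$ in community $i$, let $\delta_i^{[k]}$ be its dissatisfaction rate, and set
$$r_{kk'}=\max_i\frac{\gamma_i^{[k]}}{\delta_i^{[k']}},\qquad R=\max\{r_{11},\,r_{22},\,\sqrt{r_{12}r_{21}}\}.$$
Under the standing Assumption 1 below, we prove the following.

- If $R\le1$, every trajectory that is not adoption-free converges exponentially to the equilibrium. No further condition is placed on the networks, the predispositions or the feedback (Theorem 7(i)).
- If $R>1$, some network built from communities with the same rates has an unstable equilibrium, and almost all of its trajectories have no limit (Theorem 7(ii)).
- For a given network and any $R$, an explicit system of inequalities guarantees global exponential stability (Theorem 5). It holds whenever the two-technology condition of Alutto et al. (2026b) does.

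The main tool is a bound on the fluctuations of a cyclic Markov chain whose transition probabilities vary in intervals (Lemma 3). For general chains with interval probabilities, see de Cooman et al. (2008). Our proof follows the endpoints of an arc backward in time, an idea taken from the duality of Siegmund (1976); Lorek (2016) discusses its link with gambler's ruin. Closing a feedback loop through interval bounds is the small-gain method, as in Enciso and Sontag (2006). The counterexamples use the classical fact that delays can destabilize a loop whose gain exceeds one.

Section 2 recalls the model and Section 3 contains the results and proofs. Section 4 gives examples and Section 5 concludes.

### 1.1 Notation

Vector inequalities are entrywise, $\boldsymbol 0$ and $\boldsymbol 1$ are the constant vectors, and $\|\cdot\|$ is the maximum norm. The imaginary unit is $\mathrm i$. For a technology $k\in\{1,2\}$, the other one is always denoted by $\ell$. "Almost every" refers to Lebesgue measure on the affine hull of the set concerned.

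## 2. Model Description

In each of $n$ communities, $s_i$ is the fraction of susceptibles. The fractions of adopters and dissatisfied users of technology $k$ are $a_i^{[k]}$ and $d_i^{[k]}$, and the opinion of it is $x_i^{[k]}$. With right-hand sides evaluated at time $t$,

$$s_i(t+1)=s_i-s_i\sum_k\beta_i^{[k]}x_i^{[k]}(Wa^{[k]})_i,\tag{1a}$$
$$a_i^{[k]}(t+1)=(1-\delta_i^{[k]})a_i^{[k]}+\gamma_i^{[k]}x_i^{[k]}d_i^{[\ell]}+\beta_i^{[k]}x_i^{[k]}s_i(Wa^{[k]})_i,\tag{1b}$$
$$d_i^{[k]}(t+1)=(1-\gamma_i^{[\ell]}x_i^{[\ell]})d_i^{[k]}+\delta_i^{[k]}a_i^{[k]},\tag{1c}$$
$$x^{[k]}(t+1)=(I-\Lambda^{[k]}-\Xi^{[k]})p^{[k]}+\Lambda^{[k]}\tilde Wx^{[k]}+\Xi^{[k]}Wa^{[k]}.\tag{1d}$$

Here $W$ and $\tilde W$ describe the physical and social layers, $\Lambda^{[k]}=\operatorname{diag}(\lambda^{[k]})$ and $\Xi^{[k]}=\operatorname{diag}(\xi^{[k]})$. As in Alutto et al. (2026b), the predisposition $p^{[k]}\in[0,1]^n$ is a parameter. Alutto et al. (2026a) take $x^{[k]}(0)=p^{[k]}$. Our convergence results include that case, and Corollary 8 treats sharpness for it.

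Define the baseline opinions and the feedback matrices
$$x_e^{[k]}=(I-\Lambda^{[k]}\tilde W)^{-1}(I-\Lambda^{[k]}-\Xi^{[k]})p^{[k]},\qquad K^{[k]}=(I-\Lambda^{[k]}\tilde W)^{-1}\Xi^{[k]}W.$$

**Assumption 1.** The matrices $W,\tilde W$ are row-stochastic and $W$ is irreducible. For all $i,k$:

- $\delta_i^{[k]}\in(0,1]$ and $\gamma_i^{[k]}\in(0,1)$;
- $\beta_i^{[k]}\ge0$ and $0<\beta_i^{[1]}+\beta_i^{[2]}\le1$;
- $\lambda_i^{[k]},\xi_i^{[k]}\ge0$, $\lambda_i^{[k]}+\xi_i^{[k]}<1$ and $x_{e,i}^{[k]}>0$.

The last inequality says that every community is influenced by some positive predisposition. It holds, for instance, if $p^{[k]}>\boldsymbol0$. The proof of the main theorem of Alutto et al. (2026a) also needs $\delta^{[k]},x_e^{[k]}>\boldsymbol 0$, since it divides by both.

The matrices $K^{[k]}$ are nonnegative. Since $(I-\Lambda^{[k]}\tilde W)\boldsymbol1=(I-\Lambda^{[k]}-\Xi^{[k]})\boldsymbol1+\Xi^{[k]}W\boldsymbol1$, we have
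$$x_e^{[k]}+K^{[k]}\boldsymbol1\le\boldsymbol1.\tag{2}$$

Write (1) as $y(t+1)=f(y(t))$, with $y=(s,a^{[1]},a^{[2]},d^{[1]},d^{[2]},x^{[1]},x^{[2]})$. For $0<\eta\le n$, let
$$\mathcal Y=\Big\{y\in[0,1]^{7n}:s+\sum_k(a^{[k]}+d^{[k]})=\boldsymbol1\Big\},\qquad \mathcal Y_\eta=\Big\{y\in\mathcal Y:\sum_i(1-s_i)\ge\eta\Big\}.$$
These compact sets are forward invariant: the adoption equations redistribute mass, (1d) is a convex combination, and $s$ is nonincreasing. States with $s=\boldsymbol1$ are *adoption-free* and remain so. Every other state lies in some $\mathcal Y_\eta$.

We call an equilibrium $y^*$ *globally exponentially stable* if there is $\alpha<1$ such that, for every $\eta$ and some constant $C_\eta$,
$$\|y(t)-y^*\|\le C_\eta\,\alpha^t\,\|y(0)-y^*\|\qquad\text{for all }y(0)\in\mathcal Y_\eta,\ t\ge0.$$

## 3. Equilibrium Points and Stability Analysis

We first recall the equilibria. We then bound fluctuations within one community, combine these bounds over the network, and show that the resulting threshold is exact.

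### 3.1 Adoption-diffused equilibrium

A *history* is a sequence $(y(t))_{t\le0}$ in $\mathcal Y$ that satisfies (1). Every bounded sequence on $t\le 0$ satisfying (1d) obeys
$$x^{[k]}(t)=x_e^{[k]}+\sum_{\tau\ge0}(\Lambda^{[k]}\tilde W)^\tau\,\Xi^{[k]}Wa^{[k]}(t-1-\tau).\tag{3}$$
Individuals who have left the susceptible state move around the cycle
$$D^{[2]}\to A^{[1]}\to D^{[1]}\to A^{[2]}\to D^{[2]},\tag{4}$$
with successive transition probabilities $\gamma^{[1]}x^{[1]},\ \delta^{[1]},\ \gamma^{[2]}x^{[2]},\ \delta^{[2]}$.

**Lemma 1.** *Under Assumption 1, every history in $\mathcal Y_\eta$ has $s\equiv\boldsymbol0$.*

*Proof.* By (3), $x^{[k]}(t)\ge x_e^{[k]}$, so all probabilities in (4) are at least some $c>0$. Since $s$ is monotone in time, some community $j$ satisfies $1-s_j(t)\ge\eta/n$ for all $t\le0$.

At each time, one of the four compartments (4) of $j$ therefore holds mass at least $\eta/(4n)$. It follows that, for each $k$, we have $a_j^{[k]}\ge c^3\eta/(4n)$ at least once in any four consecutive times.

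If $W_{ij}>0$, then (1a) gives $s_i(t)\le(1-c')s_i(t-4)$ for all $t\le0$, with a constant $c'>0$. Iterating backward yields $s_i\equiv0$. We can now repeat the argument with $i$ in place of $j$. By irreducibility, it reaches every community. ∎

The next proposition is the equilibrium result of Alutto et al. (2026a). Their uniqueness proof treats as order-preserving a map that only has a Metzler Jacobian. Since we rely on the result, we give a short proof by the standard argument for monotone subhomogeneous maps (Yates, 1995).

**Proposition 2.** *Under Assumption 1, model (1) has exactly one equilibrium $y^*\in\mathcal Y$ with $s^*\ne\boldsymbol1$. It satisfies $s^*=\boldsymbol0$, $a^{[k]*},d^{[k]*}>\boldsymbol0$ and $\delta_i^{[1]}a_i^{[1]*}=\delta_i^{[2]}a_i^{[2]*}$.*

*Proof.* By Lemma 1, such an equilibrium has $s=\boldsymbol0$. Put $\kappa_i^{[k]}=\gamma_i^{[k]}x_i^{[k]}$. The remaining equilibrium conditions are $x^{[k]}=x_e^{[k]}+K^{[k]}a^{[k]}$ and
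$$a_i^{[k]}=\frac{F_i}{\delta_i^{[k]}},\qquad d_i^{[\ell]}=\frac{F_i}{\kappa_i^{[k]}},\qquad F_i=\Big[\sum_k\Big(\frac1{\delta_i^{[k]}}+\frac1{\kappa_i^{[k]}}\Big)\Big]^{-1}.\tag{5}$$
Expressing $x$ through $F$ turns the last equation into $F=\Phi(F)$. The map $\Phi$ is continuous, positive, bounded and nondecreasing on $\mathbb R_+^n$. Its iterates from $\boldsymbol0$ therefore converge to a positive fixed point, which gives a point of $\mathcal Y$ by (5) and (2).

For $c>1$ we have $x^{[k]}(cF)\le c\,x^{[k]}(F)$, and hence $\Phi(cF)<c\,\Phi(F)$. If two fixed points had $c=\max_iF_i/F_i'>1$, then $F\le\Phi(cF')<cF'$, a contradiction. By symmetry, $F=F'$. ∎

### 3.2 Fluctuations along the switching cycle

The following lemma measures each fluctuation relative to the distance from $1$. This normalization avoids any smallness assumption on the rates.

**Lemma 3.** *Let $\nu\in[0,1)$, let $l_1,\dots,l_4\in(0,1]$ be not all equal to $1$, and put $h_j=l_j+\nu(1-l_j)$. With indices modulo $4$, consider sequences of probability vectors $(\pi(t))_{t\le0}$ satisfying*
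$$\pi_j(t+1)=(1-\kappa_j(t))\pi_j(t)+\kappa_{j-1}(t)\pi_{j-1}(t),\qquad \kappa_j(t)\in[l_j,h_j].$$
*Any two such sequences $\pi,\pi'$, possibly with different rates, satisfy*
$$\pi_j(t)-\pi_j'(t')\le\frac{\nu}{l_j}\big(1-\pi_j'(t')\big)\qquad\text{for all }j\text{ and }t,t'\le0.\tag{6}$$

*Proof.* We may assume $\nu>0$, since the case $\nu=0$ follows by letting $\nu\downarrow0$. Put
$$q_j=1-\frac{\nu}{h_j}=\frac{(1-\nu)l_j}{h_j}\in(0,1),\qquad Q=q_1q_2q_3q_4.$$
For integers $i\le j\le i+4$, define
$$Y_t(i,j)=\sum_{m=i+1}^j\pi_m(t),\qquad B(i,j)=\frac{1-\prod_{m=i+1}^jq_m}{1-Q}.$$
We claim that $Y_t\le B$. Equality holds when $j-i\in\{0,4\}$.

Consider a Markov chain on the pairs $(i,j)$, absorbed when $j-i\in\{0,4\}$. From any other pair, $i$ decreases by one with probability $h_i$ and, independently, $j$ decreases by one with probability $l_j$. Let $(i',j')$ denote the pair after one step. For $0<j-i<4$,
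$$\begin{aligned}Y_{t+1}(i,j)&=Y_t(i,j)+\kappa_i(t)\pi_i(t)-\kappa_j(t)\pi_j(t)\\&\le Y_t(i,j)+h_i\pi_i(t)-l_j\pi_j(t)=\mathbb E\,Y_t(i',j').\end{aligned}$$
In the same step, the product in the definition of $B$ is multiplied on average by
$$(1-h_i+h_iq_i)\Big(1-l_j+\frac{l_j}{q_j}\Big)=(1-\nu)\Big(1-l_j+\frac{h_j}{1-\nu}\Big)=1,$$
because $(1-\nu)(1-l_j)=1-h_j$. Thus $B(i,j)=\mathbb E\,B(i',j')$.

Iterating backward in time and using $Y-B\le1$, we obtain
$$Y_t(i,j)-B(i,j)\le\mathbb P(\text{no absorption within }T\text{ steps})$$
for every $T$. The chain is finite modulo shifts by $4$. Absorption is possible from every state, because $j$ can reach a site with $l_j<1$ and stay there while $i$ keeps moving. The right-hand side therefore tends to zero, which proves the claim.

Applying the claim to the pairs $(j-1,j)$ and $(j,j+3)$ gives
$$q_jc_j\le1-\pi_j(t)\le c_j,\qquad c_j=\frac{1-Q/q_j}{1-Q}.$$
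The same bounds hold for $\pi'$. Hence $1-\pi_j(t)\ge q_j(1-\pi_j'(t'))$, and (6) follows from $1-q_j=\nu/h_j\le\nu/l_j$. ∎

### 3.3 Global stability on a given network

Our criterion is the existence of a vector $v>\boldsymbol0$ such that
$$\gamma_i^{[k]}\Big(x_{e,i}^{[k]}\,v_i+\sum_jK_{ij}^{[k]}\max\Big\{v_i,\frac{v_j}{\delta_j^{[k]}}\Big\}\Big)<v_i\qquad\text{for all }i,k.\tag{7}$$

To obtain an exponential rate, we also consider approximate histories. For $e\ge 0$, an *$e$-history* is a bounded sequence $(y(t))_{t\le0}$ with the following properties:

- $s\equiv\boldsymbol0$, and the other four compartments of each community form a probability vector;
- equation (1d) holds exactly;
- equations (1b)–(1c) hold with $\gamma_i^{[k]}x_i^{[k]}(t)$ replaced by numbers $\kappa_i^{[k]}(t)$ satisfying $|\kappa_i^{[k]}(t)-\gamma_i^{[k]}x_i^{[k]}(t)|\le e$.

**Lemma 4.** *Under Assumption 1 and (7), there are $e_0,C>0$ such that every $e$-history with $0\le e\le e_0$ satisfies $\sup_{t\le0}\|y(t)-y^*\|\le Ce$.*

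*Proof.* Let $e_0=\frac12\min_{i,k}\min\{\gamma_i^{[k]}x_{e,i}^{[k]},\,1-\gamma_i^{[k]}\}$. Let $\underline a^{[k]}$ and $\overline a^{[k]}$ be the entrywise infimum and supremum of $\{a^{[k]}(t):t\le0\}\cup\{a^{[k]*}\}$.

By (3), the switching probabilities of the $e$-history and of $y^*$ lie between
$$l_i^{[k]}=\gamma_i^{[k]}\big(x_e^{[k]}+K^{[k]}\underline a^{[k]}\big)_i-e\quad\text{and}\quad u_i^{[k]}=\gamma_i^{[k]}\big(x_e^{[k]}+K^{[k]}\overline a^{[k]}\big)_i+e.$$
By (2), $e_0\le l_i^{[k]}\le u_i^{[k]}<1$. Define
$$\nu_i=\max_k\frac{u_i^{[k]}-l_i^{[k]}}{1-l_i^{[k]}}\in[0,1),\qquad \mu=\max_i\frac{\nu_i}{v_i}.$$
Lemma 3 applies to the cycle (4) of community $j$, with $\nu=\nu_j$ and lower rates $(l_j^{[1]},\delta_j^{[1]},l_j^{[2]},\delta_j^{[2]})$. It gives
$$\overline a_j^{[k]}-\underline a_j^{[k]}\le\frac{\mu v_j}{\delta_j^{[k]}}\big(1-\underline a_j^{[k]}\big).\tag{8}$$

Choose $i,k$ attaining $\mu$, drop the superscript, and put $b_j=1-\underline a_j\in[0,1]$. Then $\mu v_i(1-l_i)=u_i-l_i$, so (8) implies
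$$\mu v_i\Big(1-\gamma_ix_{e,i}-\gamma_i\sum_jK_{ij}(1-b_j)\Big)\le2e+\mu\gamma_i\sum_jK_{ij}b_j\frac{v_j}{\delta_j}.$$
Rearranging,
$$\mu\Big[v_i-\gamma_i\Big(x_{e,i}v_i+\sum_jK_{ij}\Big((1-b_j)v_i+b_j\frac{v_j}{\delta_j}\Big)\Big)\Big]\le2e.$$
Each convex combination in the sum is at most $\max\{v_i,v_j/\delta_j\}$. The bracket is therefore at least the smallest gap $g>0$ in (7), and $\mu\le2e/g$.

By (6), every compartment of community $j$ differs from its equilibrium value by at most $\mu v_j/\min\{e_0,\delta_j^{[1]},\delta_j^{[2]}\}$. The bound on the opinions follows from (3). ∎

**Theorem 5.** *Consider model (1) under Assumption 1. If (7) holds for some $v>\boldsymbol0$, then $y^*$ is globally exponentially stable.*

*Proof.* We first prove uniform attraction and then study the linearization.

*Attraction.* The sets $f^t(\mathcal Y_\eta)$ are compact and nested, so their intersection $\mathcal A$ satisfies $f(\mathcal A)=\mathcal A$. Every point of $\mathcal A$ is thus the endpoint of a history in $\mathcal Y_\eta$. By Lemma 1 this is a $0$-history, and by Lemma 4 it is constantly $y^*$. Hence $\mathcal A=\{y^*\}$, and $f^t\to y^*$ uniformly on $\mathcal Y_\eta$.

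*Linearization.* Let $J$ be the Jacobian at $y^*$ of $f$, viewed as a map on the affine hull of $\mathcal Y$. It leaves the subspace $\{s=\boldsymbol0\}$ invariant. Its action on $s$ is diagonal, with entries
$$1-\sum_k\beta_i^{[k]}x_i^{[k]*}(Wa^{[k]*})_i\in[0,1).$$

Suppose that $J$ has an eigenvalue $z$ with $|z|\ge1$. A corresponding eigenvector $\psi$ has zero $s$-component, and we may assume $\operatorname{Re}\psi\ne0$. Then $\tilde y(t)=\operatorname{Re}(z^t\psi)$, $t\le0$, is a bounded solution of the linearized equations with $\tilde y(0)\neq0$.

For small $\varepsilon>0$, the sequence $y=y^*+\varepsilon\tilde y$ has positive components $a,d$ and satisfies the affine equation (1d). It also satisfies (1b)–(1c) exactly with the switching probabilities
$$\kappa_i^{[k]}=\gamma_i^{[k]}x_i^{[k]}-\varepsilon^2\,\frac{\gamma_i^{[k]}\tilde x_i^{[k]}\tilde d_i^{[\ell]}}{d_i^{[\ell]}}.$$
It is therefore an $O(\varepsilon^2)$-history. Lemma 4 gives $\varepsilon\|\tilde y(0)\|=O(\varepsilon^2)$, a contradiction.

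All eigenvalues of $J$ thus lie in the open unit disc, so $y^*$ is exponentially stable on some neighborhood. All of $\mathcal Y_\eta$ enters that neighborhood after a fixed number $T$ of steps. Since $f^t$ is Lipschitz on $\mathcal Y$ for each $t\le T$, the required estimate follows. ∎

**Remark (Comparison with the weak-feedback condition).** Alutto et al. (2026b, Theorem 3) assume $p^{[k]}>\boldsymbol0$, $\gamma_i^{[1]}+\gamma_i^{[2]}\le1$ and
$$\sigma:=\max_k\frac{\max_i\xi_i^{[k]}}{1-\max_i\lambda_i^{[k]}}<\frac16\min_i\epsilon_i,\qquad \epsilon_i=\underline x_i\,\delta_{i,\min}^2\,\gamma_{i,\min}^3.\tag{9}$$
Here $\underline x_i=\min_k(1-\lambda_i^{[k]}-\xi_i^{[k]})p_i^{[k]}$, and the subscript "min" denotes a minimum over $k$.

The row sums of $K^{[k]}$ are at most $\sigma$, and (9) gives $6\sigma<\sqrt{\epsilon_i\epsilon_j}\le\gamma_{i,\min}\delta_{j,\min}$ for all $i,j$. With $v=\boldsymbol1$, the left side of (7) is then at most $\gamma_i^{[k]}+\gamma_{i,\min}/6<1$. So Theorem 5 contains the two-technology case of their result, and adds stability and an exponential rate.

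### 3.4 The exact threshold

The *type* of a community is its quadruple $(\delta^{[1]},\delta^{[2]},\gamma^{[1]},\gamma^{[2]})\in(0,1]^2\times(0,1)^2$. For a finite nonempty set $\mathcal T$ of types, put
$$r_{kk'}=\max_{\mathcal T}\frac{\gamma^{[k]}}{\delta^{[k']}},\qquad R(\mathcal T)=\max\{r_{11},\,r_{22},\,\sqrt{r_{12}r_{21}}\}.$$
A *$\mathcal T$-network* is an instance of (1), of any size, that satisfies Assumption 1 and has all its types in $\mathcal T$.

We need a standard fact from stable manifold theory (see Shub, 1987). We include a proof because our maps need not be invertible.

**Lemma 6.** *Let $f$ be a polynomial self-map of a real affine space with $\det Df\not\equiv0$. If $f(y^*)=y^*$ and $J=Df(y^*)$ has an eigenvalue of modulus greater than one, then the set of points whose orbits converge to $y^*$ is null. So is the set of points whose orbits stay in a sufficiently small closed ball around $y^*$.*

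*Proof.* Put $y^*$ at the origin and split the space as $E_u\oplus E_c$, where $E_u$ corresponds to the eigenvalues of modulus greater than one. Choose norms in which $J$ expands $E_u$ by at least $b$ and $E_c$ by at most $a$, with $1<a<b$. On the sum, use the maximum of these norms. On a small closed ball, $f-J$ is $c$-Lipschitz with $a+c<b-c$.

Consider two orbits that stay in this ball. If their difference satisfies $|\Delta_u|\ge|\Delta_c|$ initially, this inequality persists and $|\Delta_u|$ grows by a factor at least $b-c>1$ per step. This forces $\Delta=0$. The closed set $Z$ of points whose orbits stay in the ball thus meets each translate of $E_u$ at most once. It is null by Fubini's theorem.

Outside the null set $\{\det Df=0\}$, the map $f$ is a local diffeomorphism, so preimages of null sets are null. Every orbit converging to $y^*$ starts in $\bigcup_tf^{-t}(Z)$. ∎

**Theorem 7.** *Let $\mathcal T$ be a finite nonempty set of types.*

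*(i) If $R(\mathcal T)\le1$, then $y^*$ is globally exponentially stable in every $\mathcal T$-network.*

*(ii) If $R(\mathcal T)>1$, there is a $\mathcal T$-network in which $y^*$ is unstable and the trajectory from almost every $y(0)\in\mathcal Y$ has no limit. It can be chosen with $\beta_i^{[k]}=1/4$ and $\lambda_i^{[k]},\xi_i^{[k]},p_i^{[k]}\in(0,1)$.*

*Proof of (i).* Put $c_1=r_{12}$ and $c_2=1$. Since $R\le1$, we have $r_{kk'}\le c_k/c_{k'}$ for all $k,k'$. Hence $v_i=\max_k\gamma_i^{[k]}/c_k$ satisfies
$$\gamma_i^{[k]}\le c_kv_i\le\delta_i^{[k]}\qquad\text{for all }i,k.$$
It follows that $\gamma_i^{[k]}\max\{v_i,v_j/\delta_j^{[k]}\}\le v_i$. The left side of (7) is therefore at most
$$v_i\Big(\gamma_i^{[k]}x_{e,i}^{[k]}+\sum_jK_{ij}^{[k]}\Big)<v_i,$$
by (2), $\gamma_i^{[k]}<1$ and $x_{e,i}^{[k]}>0$. Theorem 5 applies. ∎

*Proof of (ii).* We build a loop from three parts. Community $0$ amplifies relative fluctuations, a chain of communities raises the adoption level, and two social delay lines close the loop. In Steps 1–3 we allow boundary values of $\lambda,\xi,p$. Step 4 removes them.

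*Step 1: raising the adoption level.* We choose technologies $k_0,k_1,\dots$ and types for communities $1,2,\dots$ such that
$$g_j=\gamma_j^{[k_{j-1}]}/\delta_j^{[k_j]}\quad\text{satisfy}\quad g_1\cdots g_L\to\infty.$$
If some $r_{kk}>1$, take $k_j\equiv k$. Otherwise $r_{12}r_{21}>1$, and we let $k_j$ alternate. In both cases community $j$ receives a type attaining $r_{k_{j-1}k_j}$. Relabel the technologies so that $k_0=1$, and give community $0$ any type in $\mathcal T$.

For small $\varepsilon>0$, we prescribe equilibrium opinions one community at a time, with compartments given by (5):

- In community $0$, set $x_0^{[k]*}=\varepsilon/\gamma_0^{[k]}$ for both $k$.
- In community $j\ge1$, set $x_j^{[k_{j-1}]*}=a_{j-1}^{[k_{j-1}]*}$ and set the other opinion to $1/2$.

By (5) and induction, for each fixed $j\ge0$,
$$a_j^{[k_j]*}/\varepsilon\to g_1\cdots g_j/(2\delta_0^{[1]})\qquad\text{as }\varepsilon\to0.$$
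Moreover, $a_j^{[k]*}\ge F_j=\delta_j^{[k_j]}a_j^{[k_j]*}$ for both $k$. We can therefore fix $L\ge1$ such that, for all small $\varepsilon$,
$$\theta_k:=x_0^{[k]*}/a_L^{[k]*}<1,\qquad k=1,2.$$

*Step 2: a loop gain above one.* Linearize (1b)–(1c) in one community at (5), with $s=0$. Consider perturbations $x^{[k]*}\zeta^{[k]}z^t$, $a^{[k]*}u^{[k]}z^t$ and $d^{[k]*}\chi^{[k]}z^t$, and put $w=z-1$. The linearized equations are
$$\frac{w}{\delta^{[k]}}u^{[k]}=\chi^{[\ell]}+\zeta^{[k]}-u^{[k]},\qquad \frac{w}{\kappa^{[k]}}\chi^{[\ell]}=u^{[\ell]}-\chi^{[\ell]}-\zeta^{[k]}.$$
With $P_k=(1+w/\kappa^{[k]})(1+w/\delta^{[k]})$, they give
$$u^{[k]}=\frac{P_\ell\,(w/\kappa^{[k]})\,\zeta^{[k]}+(w/\kappa^{[\ell]})\,\zeta^{[\ell]}}{P_1P_2-1}.\tag{10}$$
For $|z|>1$ the equations are uniquely solvable, since $z$ is not an eigenvalue of a stochastic matrix. The four compartment perturbations then sum to zero.

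Evaluate (10) at $z_0=e^{\mathrm i\varepsilon}$ and let $\varepsilon\to0$, so that $w/\varepsilon\to\mathrm i$. In community $0$ it reads $u_0^{[1]}=E_1(z)\zeta_0^{[1]}+E_2(z)\zeta_0^{[2]}$, where
$$E_1(z_0)\to\frac{1+\mathrm i}{2+\mathrm i},\qquad E_2(z_0)\to\frac1{2+\mathrm i}.$$

In community $j\in\{1,\dots,L\}$, with $k=k_{j-1}$, impose $\zeta_j^{[k]}=z^{-1}u_{j-1}^{[k]}$ and $\zeta_j^{[\ell]}=0$. At $z_0$, the ratio $w/\kappa_j^{[k]}$ has a finite nonzero limit $b$, while $P_k\to1+b$ and $P_\ell\to1$. By (10), both $u_j^{[1]}/\zeta_j^{[k]}$ and $u_j^{[2]}/\zeta_j^{[k]}$ tend to $1$. Hence $u_L^{[k]}=G_k(z)u_0^{[1]}$ for rational functions $G_k$ with $G_k(z_0)\to1$.

Consequently,
$$|E_1G_1(z_0)|+|E_2G_2(z_0)|\to\frac{1+\sqrt2}{\sqrt5}>1.$$
Fix a small $\varepsilon$, with $\varepsilon/\pi$ irrational, for which this sum exceeds one. The powers of $z_0$ are dense in the unit circle. So there is an integer $m\ge0$ such that
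$$H(z)=E_1(z)G_1(z)+z^{-m}E_2(z)G_2(z)\quad\text{satisfies}\quad|H(z_0)|>1.$$

On a small closed disc centered at $z_0$, write $H=e^h$ with $h$ holomorphic and $\operatorname{Re}h>0$. Let $\omega_N$ be an $N$-th root of unity nearest to $z_0$. For large $N\ge2$, the map $z\mapsto\omega_Ne^{h(z)/N}$ sends the disc into itself. By Brouwer's theorem it has a fixed point, which satisfies
$$z^N=H(z),\qquad |z|>1.\tag{11}$$

*Step 3: closing the loop.* Put $N_1=N$, $N_2=N+m$ and $n=L+N_2$. Label communities modulo $n$, so that community $n$ is community $0$. Communities $L+1,\dots,n-1$ receive arbitrary types in $\mathcal T$, and all $\beta_i^{[k]}$ equal $1/4$.

Let $\tilde W_{i,i-1}=1$ for all $i$. Let $W_{i,i-1}=1$ for $1\le i\le L$, $W_{iL}=1$ for $L<i<n$, and $W_{0j}=1/n$ for all $j$. The matrix $W$ is irreducible.

Put $i_k=n+1-N_k\in\{L+1,\dots,n-1\}$ and use the opinion rules
$$x_i^{[k]}(t+1)=\begin{cases}(Wa^{[k]})_i,&1\le i\le L\text{ and }k=k_{i-1},\\ \theta_k(Wa^{[k]})_i,&i=i_k,\\ (\tilde Wx^{[k]})_i,&i_k<i\le n,\\ 1/2,&\text{otherwise}.\end{cases}\tag{12}$$
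These have the form (1d), with $\lambda+\xi\le1$ and $p\in\{0,1/2\}$. The values prescribed for communities $0,\dots,L$ extend to an equilibrium $y^*$ with $s^*=\boldsymbol 0$, in which $x_i^{[k]*}=x_0^{[k]*}$ for $i_k\le i\le n$. All its opinions lie in $(0,1)$.

In the linearization, the delay lines give $\zeta_0^{[k]}=z^{-N_k}u_L^{[k]}$. Take $z$ from (11), set $u_0^{[1]}=1$, and propagate the perturbation around the loop. It returns with value $z^{-N}H(z)=1$. The compartment perturbations of communities $L+1,\dots,n-1$ are determined by Step 2 and do not feed back. We obtain a nonzero eigenvector, so the Jacobian at $y^*$ has an eigenvalue with $|z|>1$.

*Step 4: admissible parameters.* For small $\vartheta>0$, choose $\hat p_i^{[k]}\in(0,1)$ so that
$$(1-2\vartheta)\hat p_i^{[k]}+\vartheta(\tilde Wx^{[k]})_i+\vartheta(Wa^{[k]})_i\tag{13}$$
equals $x_i^{[k]*}$ at $y^*$. Replace (12) by its convex combination with (13), giving (13) a small positive weight.

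The new rules have the form (1d) with $\lambda,\xi,p\in(0,1)$ and $\lambda+\xi<1$, so Assumption 1 holds. The point $y^*$ is still an equilibrium. By continuity, an eigenvalue remains outside the unit circle.

*Step 5: nonconvergence.* To check that $\det Df\not\equiv0$, evaluate $Df$ at a state with $s=d^{[1]}=d^{[2]}=\boldsymbol0$ and all opinions equal to a small $c>0$. It is block triangular there.

- The $s$-block is diagonal with positive entries.
- The opinion blocks $\Lambda^{[k]}\tilde W$ are invertible.
- The cycle block of each community has determinant $\prod_j(1-\kappa_j)-\prod_j\kappa_j$, where $(\kappa_j)=(\gamma^{[1]}c,\delta^{[1]},\gamma^{[2]}c,\delta^{[2]})$. This is negative if some $\delta^{[k]}=1$, and positive for small $c$ otherwise.

Thus $Df$ is invertible there, and so is its restriction to the affine hull of $\mathcal Y$. By Lemma 6, $y^*$ is unstable and almost no trajectory converges to it. By Proposition 2, a trajectory with $s(0)\ne\boldsymbol1$ can have no other limit. ∎

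The threshold remains sharp if the initial opinions must equal the predispositions.

**Corollary 8.** *Let $R(\mathcal T)>1$. The network of Theorem 7(ii) has arbitrarily small perturbations satisfying Assumption 1, with the same dissatisfaction rates and smaller switching rates, for which the trajectory with $x^{[k]}(0)=p^{[k]}$ has no limit for almost every initial adoption state.*

*Proof.* Use the variables $\kappa_i=\gamma_ix_i$, with superscripts omitted. Apart from $W$ and $\delta$, the dynamics then depends only on
$$\beta_i/\gamma_i,\qquad \gamma_i\lambda_i/\gamma_{i-1},\qquad \gamma_i\xi_i,\qquad C_i=\gamma_i(1-\lambda_i-\xi_i)p_i>0.$$
Vary $\gamma$ slightly and adjust $\beta,\lambda,\xi,p$ to keep these quantities fixed. Assumption 1 persists, and the map in the new variables does not change.

The prescribed initial value $\kappa_i(0)=C_i/(1-\lambda_i-\xi_i)$ does change. The derivative of $\lambda+\xi$ with respect to $\log\gamma$ is $\Lambda\tilde W-\Lambda-\Xi$, which is strictly diagonally dominant. Hence $\gamma\mapsto\kappa(0)$ is a local diffeomorphism, and small decreases of $\gamma$ produce an open set of values of $\kappa(0)$.

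By Theorem 7(ii) and Fubini's theorem, for almost every such value the initial adoption states with a convergent trajectory form a null set. ∎

**Remark (Market shares without convergence).** Sum the increments of $a_i^{[1]}+d_i^{[2]}$ and note that the total inflow from the susceptible state is at most $s_i(0)$. This gives, along every trajectory,
$$\Big|\frac1T\sum_{t<T}\big(\delta_i^{[1]}a_i^{[1]}(t)-\delta_i^{[2]}a_i^{[2]}(t)\big)\Big|\le\frac1T.$$
The equilibrium relation of Proposition 2 therefore holds on average even when there is no limit.

## 4. Examples

*Strong feedback.* Let all switching and dissatisfaction rates equal $0.3$. Then $R=1$, so global exponential stability holds for every admissible feedback, however small the positive predispositions. Condition (9) would require $\sigma<4.1\cdot10^{-4}$.

*Above the threshold.* Let all switching rates equal $0.3$ and all dissatisfaction rates equal $0.1$. Then $R=3$, so some networks fail to converge. By (2), condition (7) with $v=\boldsymbol1$ still holds whenever $0.3(1+9\sigma)<1$, that is, $\sigma<7/27$. Condition (9) would require $\sigma<4.5\cdot10^{-5}$.

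*Mixing two stable populations.* Each of the types $(0.4,0.1,0.4,0.1)$ and $(0.1,0.4,0.1,0.4)$ has $R=1$ on its own. Together they have $R=4$. Every network made of one of these types is globally exponentially stable, but a network containing both can fluctuate forever.

## 5. Conclusion

Under Assumption 1, the adoption-diffused equilibrium of the two-technology model is globally exponentially stable on every network of given community types if and only if $R\le1$. Above this threshold, uniqueness no longer guarantees convergence, and condition (7) certifies stability for particular networks.

Two questions remain open. Our counterexamples are directed and may be large, so Theorem 7 does not decide stability for a prescribed network with $R>1$. Also, with three or more technologies and unrestricted switching, the compartments no longer form a cycle, and Lemma 3 does not apply.
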